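\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Global Stability of Boltzmann Q-Learning Beyond Two Actions:\\ A Converse to the Zero-Sum Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask in which two-player games Boltzmann $Q$-learning has a globally attracting rest point for all exploration rates and all prior weights on the actions. We answer this for every game containing a square subgame, with at least three actions per player, on which both players' interaction matrices are nonsingular. Among these games, exactly the weighted zero-sum games have the property. Linear analysis cannot give this result, because in an open set of games the rest point is always unique and linearly stable. The obstruction is a nonlinear exchange of energy between oscillation modes, which we compute in closed form. The same computation gives two further results. For every nonsingular square game that is not weighted zero-sum, a fully mixed equilibrium of the replicator dynamics is unstable for almost every position to which action bonuses can move it. This is an almost-everywhere form of a conjecture of Hofbauer. Also, in almost every game whose equilibria all use at least three actions per player, ordinary $Q$-learning has nonconvergent trajectories at all sufficiently small exploration rates.
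\end{abstract}
\maketitle

\section{Introduction}

When two agents use $Q$-learning~\cite{Watkins} with Boltzmann action selection, their strategies follow, in the continuous time limit, replicator equations with an added exploration term~\cite{Sato,Tuyls}. Kianercy and Galstyan~\cite{KG} classified this dynamics in two-action games. There exploration contracts area and so excludes cycles. If the interaction coefficients of the players have opposite signs, there is also just one rest point. The outcome of learning is then independent of the initial condition, whatever the exploration rates and whatever bias the players have toward particular actions. Which larger games offer the same guarantee?

One sufficient condition is well known. In weighted zero-sum games all trajectories converge to a unique rest point~\cite{Leslie,HH,LPS}. Trajectories also approach the set of rest points in weighted potential games, but there may be several of them~\cite{CGM,LP}. Guarantees for general games require a large exploration rate~\cite{HBP,Wang}, and at small rates simulations of random games often show cycles and chaos~\cite{GF}.

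Less is known about necessity. The closest result is due to Hofbauer and Hopkins~\cite{HH} (see also~\cite{EF}). They showed that a mixed equilibrium is stable under \emph{all} perturbed best response dynamics only if the game is equivalent to a zero-sum game. Their argument chooses the exploration mechanism so as to create a linear instability. This cannot be done within the Boltzmann family: Section~\ref{sec:ex} describes an open set of $n\times n$ games in which the rest point is unique and linearly stable for every choice of rates and priors. A related question arises without exploration. The dynamics then preserves volume~\cite{EA,Hof}, and Hofbauer conjectured that an isolated interior equilibrium can be Lyapunov stable only in a weighted zero-sum game~\cite{Hof,HS}.

Here we prove the converse of the zero-sum convergence theorem for Boltzmann exploration with arbitrary priors (Theorem~\ref{th:main}). The only assumption is that some square subgame with at least three actions per player has nonsingular interactions. We also prove Hofbauer's conjecture for every pair of nonsingular interactions and almost every position of the equilibrium (Theorem~\ref{th:hof}). The exceptional positions remain open. Finally, in almost every game, ordinary $Q$-learning at small exploration rates can converge from all initial conditions only if some equilibrium uses at most two actions per player (Theorem~\ref{th:gen}). This is a counterpart of a theorem of Krishna and Sj\"ostr\"om~\cite{KS} on cyclic convergence of fictitious play.

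The idea of studying such equilibria through the bipartite structure of the equations and their normal form is Hofbauer's~\cite{Hof}. Our main new ingredient is a rigidity statement: the real cubic coefficients of the normal form cannot vanish for all positions of the rest point unless the two interactions are proportional. Once these coefficients are nonzero, volume preservation forces some combination of modes to grow.

Section~\ref{sec:dyn} sets up the dynamics and states the theorems. Section~\ref{sec:an} analyzes the interior rest points and proves the theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses what remains open. Two local arguments are deferred to the appendices.

\section{Dynamics of Q-Learning}\label{sec:dyn}

\subsection{Learning equations}

The players have $m$ and $n$ actions, mixed strategies $x$ and $y$, and expected reward vectors $Ay$ and $Bx$. The first player selects action $i$ with probability proportional to $\pi^X_i e^{Q_i/T_X}$, where $T_X>0$ is the exploration rate and $\pi^X$ is a positive probability vector, the \emph{prior}. The second player does the same with $T_Y$ and $\pi^Y$.

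Let $V_X$ and $V_Y$ be the spaces of functions on the two action sets, taken modulo constants. Put $u=\ln x\in V_X$ and $v=\ln y\in V_Y$. Then $x=\sigma(u)$ and $y=\sigma(v)$, where $\sigma(u)_i=e^{u_i}/\sum_j e^{u_j}$. The dynamics is
\begin{equation}\label{eq:dyn}
\dot u=Ay-T_X(u-\ln\pi^X),\qquad \dot v=Bx-T_Y(v-\ln\pi^Y).
\end{equation}
Uniform priors give the two-agent equations of Ref.~\cite{KG}, which we call \emph{ordinary} $Q$-learning. The case $T_X=T_Y=0$ is the bimatrix replicator dynamics. We write $T=(T_X+T_Y)/2$.

For positive rates, solutions are bounded in forward time, and the rest points are logit quantal response equilibria~\cite{MP}. A \emph{bonus} is a constant added to all rewards of one action, and a prior acts exactly like the bonuses $T_X\ln\pi_i^X$. Any interior $(x,y)$ is a rest point for the priors
\begin{equation}\label{eq:prior}
\ln\pi^X=\ln x-Ay/T_X,\qquad \ln\pi^Y=\ln y-Bx/T_Y .
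\end{equation}

We call a game \emph{absolutely stable} if, for all $T_X,T_Y>0$ and all priors, a single rest point attracts every solution of Eq.~\eqref{eq:dyn}.

\subsection{Interactions and feedback rank}

For vectors $\xi\in\mathbb R^m$ and $\eta\in\mathbb R^n$ whose coordinates sum to zero, define the \emph{interaction forms}
\[
\cA(\xi,\eta)=\xi\cdot A\eta,\qquad \cB(\xi,\eta)=-\eta\cdot B\xi .
\]
Bonuses do not change them. The game is \emph{weighted zero-sum} if $\cB=c\cA$ for some $c>0$.

For sets of actions $S=\{i_0,\dots,i_k\}$ and $S'=\{j_0,\dots,j_k\}$, let
\[
\delta(S,S')=\det\big[\cA(e_{i_s}-e_{i_0},e_{j_t}-e_{j_0})\big]_{s,t=1}^k\;
\det\big[\cB(e_{i_s}-e_{i_0},e_{j_t}-e_{j_0})\big]_{s,t=1}^k ,
\]
with $\delta=1$ for $k=0$. The subgame $S\times S'$ is \emph{nonsingular} if $\delta(S,S')\ne0$. The \emph{feedback rank} $r$ is the largest $k$ for which there is a nonsingular $(k+1)\times(k+1)$ subgame. Two-action games have $r\le1$. If $m,n\ge3$, then $r\ge2$ outside a proper algebraic set of games.

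The derivative of $\sigma$ is the covariance matrix $D_x=\diag(x)-xx^\top$. Put
\[
P=AD_y:V_Y\to V_X,\qquad R=-BD_x:V_X\to V_Y,\qquad K=PR .
\]
At a rest point, each eigenvalue $\mu\neq0$ of $K$ gives two eigenvalues $s$ of the linearization, through
\begin{equation}\label{eq:eig}
(s+T_X)(s+T_Y)+\mu=0 .
\end{equation}
All other eigenvalues equal $-T_X$ or $-T_Y$. Thus a spectrum of $K$ inside $[0,\infty)$ gives linear stability at all positive rates. Any eigenvalue outside $[0,\infty)$ gives linear instability at small or zero rates. By the center-stable manifold theorem~\cite{Shub}, the solutions that converge to linearly unstable rest points form a null set.

Write $x^S=\prod_{i\in S}x_i$. We will use the identity
\begin{equation}\label{eq:char}
\det(1+tK)=\sum_{|S|=|S'|\ge1}t^{|S|-1}\,\delta(S,S')\,x^Sy^{S'} .
\end{equation}
To prove it, note that $\det[\mathrm{Cov}_x(f_s,g_t)]$ is the determinant of the matrix of mixed moments of $(1,f_1,\dots,f_k)$ and $(1,g_1,\dots,g_k)$. The Cauchy--Binet formula then gives
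\[
\Lambda^kD_x=\sum_{|S|=k+1}x^S\,w_S\otimes w_S,\qquad w_S=\bigwedge_{s=1}^k(e_{i_s}-e_{i_0}).
\]
Inserting this into $\det(1+tK)=\sum_kt^k\operatorname{tr}\Lambda^kK$ yields Eq.~\eqref{eq:char}.

\subsection{Uniqueness and global stability}

Uniqueness of the rest point is decided by signs alone. The criterion is of a type familiar from injectivity theorems for reaction networks~\cite{Muller}. For two actions it is the condition $ac\le0$ in the notation of Ref.~\cite{KG}.

\begin{proposition}\label{pr:uniq}
The rest point is unique for all positive rates and all priors if and only if $\delta(S,S')\ge0$ for every square subgame.
\end{proposition}

\begin{proof}
Rest points correspond to zeros of the map
\[
u\mapsto u-\ln\pi^X-A\,\sigma\big(\ln\pi^Y+B\sigma(u)/T_Y\big)/T_X .
\]
It is a bounded perturbation of the identity and so has degree one. Its Jacobian determinant is $\det(1+K/T_XT_Y)$. If all $\delta\ge0$, this is positive by Eq.~\eqref{eq:char}, and the zero is unique.

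If $\delta(S,S')<0$, the determinant is negative for small rates at a point with supports $S,S'$, and hence at a nearby interior point. Equation~\eqref{eq:prior} makes that point a zero of index $-1$, so there is another zero.
\end{proof}

For two actions, uniqueness implies global stability~\cite{KG}. In larger games the signs are far from sufficient.

\begin{theorem}\label{th:main}
A game of feedback rank $r\ge2$ is absolutely stable if and only if it is weighted zero-sum. If such a game is not weighted zero-sum, then for all sufficiently small $T_X,T_Y>0$ there is a nonempty open set of priors for which no rest point attracts all solutions.
\end{theorem}

An open set of priors contains rational ones. Learning with a rational prior is ordinary learning in a game with duplicated actions, restricted to the invariant set on which copies are equally likely. So Theorem~\ref{th:main} also has a form without priors. For $r\ge2$, ordinary $Q$-learning has a globally attracting rest point at all positive rates, in every game obtained by duplicating actions, exactly when the game is weighted zero-sum.

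\begin{theorem}\label{th:hof}
Consider a nonsingular $n\times n$ game, $n\ge3$, that is not weighted zero-sum. For almost every interior $(x,y)$, if bonuses are added so that $(x,y)$ is a Nash equilibrium, then it is Lyapunov unstable under the replicator dynamics.
\end{theorem}

\begin{theorem}\label{th:gen}
In almost every $m\times n$ game, each Nash equilibrium in which a player uses at least three actions has the following properties.
\begin{enumerate}
\item[(a)] It is Lyapunov unstable under the replicator dynamics.
\item[(b)] For ordinary $Q$-learning with all sufficiently small $T_X,T_Y>0$, either every nearby rest point is linearly unstable, or some interior trajectory stays within $O(\sqrt T)$ of the equilibrium and does not converge.
\end{enumerate}
If all equilibria of such a game are of this kind, ordinary $Q$-learning has nonconvergent trajectories at all sufficiently small positive rates.
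\end{theorem}

\section{Analysis of Interior Rest Points}\label{sec:an}

\subsection{Exchange of energy between modes}\label{sec:modes}

For $f,g\in V_X$, let $f\circ g$ be the pointwise product of the representatives that have mean zero under $x$. Define the product on $V_Y$ in the same way with $y$. Expanding the exponential gives
\begin{equation}\label{eq:taylor}
\sigma(\ln x+f)=x+D_x\big(f+\tfrac12f\circ f\big)+O(|f|^3).
\end{equation}

Suppose that $\cA$ and $\cB$ both have rank $d$, and that $K$ has $d$ distinct nonzero eigenvalues $\mu_k=\omega_k^2$. Choose nonzero $\phi_k\in V_X$ and $\psi_k\in V_Y$ with
\[
P\psi_k=\omega_k\phi_k,\qquad R\phi_k=\omega_k\psi_k .
\]
They are bases of the images of the sum-zero vectors under $A$ and $B$. We can therefore define numbers $\Phi^k_{ij}$ and $\Psi^k_{ij}$ by
\[
R(\phi_i\circ\phi_j)=\sum_k\omega_k\Phi^k_{ij}\psi_k,\qquad
P(\psi_i\circ\psi_j)=\sum_k\omega_k\Psi^k_{ij}\phi_k .
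\]
If the $\phi_k$ span $V_X$, the first relation says that $\phi_i\circ\phi_j=\sum_k\Phi^k_{ij}\phi_k$, and likewise for the second.

Now let $(x,y)$ be a rest point. We call it \emph{elliptic} if, in addition, the $\omega_k$ are positive and nonresonant. The latter means that $\sum_k\nu_k\omega_k\neq0$ for all integers $\nu_k$ with $0<\sum_k|\nu_k|\le4$. The affine space $u=\ln x+\sum u_k\phi_k$, $v=\ln y+\sum v_k\psi_k$ is invariant. By Eq.~\eqref{eq:taylor}, the dynamics on it is
\begin{equation}\label{eq:modes}
\begin{aligned}
\dot u_k&=\omega_k\Big(v_k+\tfrac12\sum_{i,j}\Psi^k_{ij}v_iv_j+O(|v|^3)\Big)-T_Xu_k,\\
\dot v_k&=-\omega_k\Big(u_k+\tfrac12\sum_{i,j}\Phi^k_{ij}u_iu_j+O(|u|^3)\Big)-T_Yv_k .
\end{aligned}
\end{equation}
Here $u$ and $v$ stand for the mode coordinates. The first remainder depends only on $v$, and the second only on $u$.

\begin{lemma}\label{le:nf}
At an elliptic point there are local complex coordinates $w_k$, close to $v_k+iu_k$, in which Eq.~\eqref{eq:modes} becomes
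\begin{equation}\label{eq:nf}
\dot w_k=w_k\Big(i\omega_k-T+\sum_l(\gamma_{kl}+i\beta_{kl})|w_l|^2\Big)+O(|w|^4+T^2).
\end{equation}
The matrices $\beta$ and $\gamma$ are real, and
\begin{equation}\label{eq:gamma}
(1+\delta_{kl})\,\gamma_{kl}=\sum_j
\frac{\omega_k\omega_l\omega_j(\mu_k+\mu_j-\mu_l)}{4H_{klj}}
\big(\Phi^k_{lj}\Psi^j_{lk}-\Psi^k_{lj}\Phi^j_{lk}\big),
\end{equation}
where $\delta_{kl}$ is the Kronecker symbol and $H_{klj}=\mu_k^2+\mu_l^2+\mu_j^2-2(\mu_k\mu_l+\mu_l\mu_j+\mu_j\mu_k)$.
\end{lemma}

The proof is in Appendix~\ref{app:nf}. The summand in Eq.~\eqref{eq:gamma} is antisymmetric in $k$ and $j$. Summing over $k$ gives
\begin{equation}\label{eq:vol}
2\gamma_{ll}+\sum_{k\ne l}\gamma_{kl}=0\qquad\text{for every }l .
\end{equation}
This expresses volume preservation at cubic order: a mode that damps itself must amplify the others.

In the variables $I_k=|w_k|^2/T$ and $\tau=2Tt$, the leading part of Eq.~\eqref{eq:nf} is
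\begin{equation}\label{eq:amp}
dI_k/d\tau=I_k\big((\gamma I)_k-1\big).
\end{equation}
We call a nonzero rest point $I\ge0$ of this system a \emph{balance point}. If its support is $J$, its eigenvalues are those of $\diag(I_J)\gamma_{JJ}$ together with the numbers $(\gamma I)_k-1$, $k\notin J$. It is \emph{hyperbolic} if none of them has zero real part.

\begin{lemma}\label{le:bal}
If all $\gamma_{kk}\ne0$, there is a balance point. If moreover $d=2$, there is a hyperbolic one.
\end{lemma}

\begin{proof}
If some $\gamma_{kk}>0$, take $I=e_k/\gamma_{kk}$. Otherwise let $p$ be a symmetric Nash equilibrium of the symmetric game with payoff matrix $\gamma$. Then $(\gamma p)_k\le\lambda$ for some $\lambda$, with equality on the support of $p$. By Eq.~\eqref{eq:vol},
\[
\lambda d\ge\sum_k(\gamma p)_k=-\sum_l\gamma_{ll}p_l>0 .
\]
Hence $I=p/\lambda$ is a balance point.

For $d=2$ we have $\gamma_{21}=-2\gamma_{11}$ and $\gamma_{12}=-2\gamma_{22}$. In the second case we may take $I=(-1/\gamma_{11},-1/\gamma_{22})$. In both cases the eigenvalues are $1$ and $-3$.
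\end{proof}

\begin{lemma}\label{le:orb}
Consider Eq.~\eqref{eq:modes} at an elliptic point.
\begin{enumerate}
\item[(a)] If there is a balance point, the origin is Lyapunov unstable for $T_X=T_Y=0$.
\item[(b)] If there is a hyperbolic balance point, then for all sufficiently small $T_X,T_Y>0$ some solution stays within $O(\sqrt T)$ of the origin and does not converge.
\end{enumerate}
Part (b) remains true if the coefficients depend smoothly on $(T_X,T_Y)$. It also remains true for a larger smooth flow with coordinates $(u,v,z)$, provided that, for some fixed initial $z$, Eq.~\eqref{eq:modes} holds up to an error at most $T^2$ as long as $(u,v)$ stays in a fixed neighborhood of the origin. The threshold on the rates does not depend on the larger flow.
\end{lemma}

Part (a) is a form of Molchanov's instability criterion~\cite{Mol}. Both parts are proved in Appendix~\ref{app:orb}.

\subsection{Rigidity of the exchange coefficients}

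It remains to show that the $\gamma_{kk}$ do not vanish. We do this by moving $(x,y)$ outside the simplex, to a point where the computation is short.

Allow $x$ and $y$ to be complex vectors with coordinate sum one. The operators $P,R,K$ and the product $\circ$ are still defined. Let $Z$ be the set of triples $(x,y,\mu)$ for which $\mu$ is a nonzero eigenvalue of $K$. Let $Z^\circ\subset Z$ be the Zariski open subset on which $\mu$ is simple and $4\mu$ is not an eigenvalue.

At a point of $Z^\circ$, choose $\omega^2=\mu$ and nonzero $\phi,\psi$ with $P\psi=\omega\phi$ and $R\phi=\omega\psi$. Let $\phi^*,\psi^*$ be the left eigenvectors of $PR$ and $RP$ for $\mu$, normalized by $\phi^*(\phi)=\psi^*(\psi)=1$. Define
\begin{equation}\label{eq:ell}
\ell=\phi^*\big[\phi\circ(PR-4\mu)^{-1}P(\psi\circ\psi)\big]
-\psi^*\big[\psi\circ(RP-4\mu)^{-1}R(\phi\circ\phi)\big].
\end{equation}
This makes sense in any game. The choices can be made locally holomorphic, and they change $\ell$ only by a nonzero factor. Exchanging the players, with $(\phi,\psi)$ replaced by $(\psi,-\phi)$, leaves $\ell$ unchanged. In the setting of Section~\ref{sec:modes}, expansion in the eigenvectors gives, for $\mu=\mu_k$,
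\begin{equation}\label{eq:ellk}
\ell=\sum_{j\ne k}\frac{\omega_j\big(\Phi^k_{kj}\Psi^j_{kk}-\Psi^k_{kj}\Phi^j_{kk}\big)}{\mu_j-4\mu_k}.
\end{equation}
At an elliptic point, comparison with Eq.~\eqref{eq:gamma} shows that $\gamma_{kk}=\mu_k\ell/8$.

Suppose that $x$ and $y$ are supported on a subgame. Then $P,R,\phi^*,\psi^*$ depend only on the restrictions of their arguments to the subgame, and restriction commutes with $\circ$. So the nonzero spectrum of $K$ and the value of $\ell$ are those of the subgame.

\begin{lemma}\label{le:irr}
Suppose that the game has a nonsingular $3\times3$ subgame, and that $\ell\ne0$ at one point of $Z^\circ$. Then for almost every real interior $(x,y)$, the operator $K$ has $r$ simple nonzero eigenvalues, their square roots are nonresonant, and $\ell\ne0$ for each of them.
\end{lemma}

\begin{proof}
We first show that $\chi(x,y,t)=\det(1+tK)$ is irreducible. Consider the polynomial
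\[
F(X,Y)=\sum_{|S|=|S'|\ge1}\delta(S,S')X^SY^{S'}
\]
in unconstrained variables. It has degree at most one in each variable, so two factors of $F$ involve disjoint sets of variables. The lowest homogeneous part of $F$ is $(\sum X_i)(\sum Y_j)$, which involves every variable. A nontrivial factorization must therefore have the form $F_1(X)F_2(Y)$, with a linear part in each factor. Every monomial of $F$ has equal degrees in $X$ and $Y$, so both factors are linear. This contradicts $r\geq2$, and $F$ is irreducible.

By Eq.~\eqref{eq:char}, $F(sx,s'y)=ss'\chi(x,y,ss')$. After inverting $\sum X_i$ and $\sum Y_j$, a factorization of $\chi$ thus becomes one of $F$. Since $\chi(x,y,0)=1$, no nonconstant factor of $\chi$ becomes a unit. Hence $\chi$ is irreducible.

It follows that $Z$ is irreducible and that the $r$ nonzero eigenvalues are generically simple. The set $Z^\circ$ is then a connected complex manifold with local coordinates $(x,y)$. By the identity theorem, no local branch of $\ell$ vanishes identically. The real zeros of these branches therefore form a null set.

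Finally, consider a resonance $\sum\nu_k\omega_k=0$, labeled so that $\nu_1\ne0$. On $Z$, put $\omega_1^2=\mu$. Multiply the sums $\sum\nu_k\omega_k$ over all assignments of the other eigenvalues of $K$ to the other indices, and over all signs of the square roots. By symmetry, the product is a regular function on $Z$.

A nonsingular $3\times3$ subgame contains a nonsingular $2\times2$ subgame. Indeed, for a fixed pair of rows, each form vanishes on at most one of the three pairs of columns. At a point with this $2\times2$ support, all eigenvalues but one are zero, so the product is nonzero. Its zero set is thus a proper subvariety of $Z$, which projects into a proper algebraic set of points $(x,y)$.
\end{proof}

\begin{lemma}\label{le:rig}
Suppose that a $3\times n$ game has a nonsingular $3\times3$ subgame, and that $\cA$ and $\cB$ are not proportional. Then $\ell\ne0$ at some point of $Z^\circ$.
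\end{lemma}

\begin{proof}
Let $S'$ be the set of columns of the nonsingular subgame. Write $K=MD_x$, where $M=-AD_yB$ maps the plane of sum-zero vectors to its dual $V_X$.

\emph{Step 1: $M$ is not symmetric for generic $y$.} Let $a_j,b_j\in V_X$ be the columns of $A$ and of $-B^\top$. Then
\[
M=\sum_{j<l}y_jy_l\,(a_j-a_l)\otimes(b_j-b_l).
\]
If $M$ is symmetric for all $y$, then $a_j-a_l$ and $b_j-b_l$ are linearly dependent for all $j,l$. The nondegenerate triangles $(a_j)_{j\in S'}$ and $(b_j)_{j\in S'}$ then have parallel sides. After scaling and translating all the $b_j$, we may assume that $a_j=b_j$ for $j\in S'$. If $a_l\ne b_l$ for another $l$, all three vertices lie on the line through $a_l$ and $b_l$, which is impossible. So the forms are proportional, contrary to the hypothesis.

\emph{Step 2: choice of $y$.} Let $\phi$ be the indicator function of the third action of the first player. We claim that for generic $y$:
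\begin{enumerate}
\item[(i)] $M$ is invertible and $\xi=M^{-1}\phi$ has no zero coordinate;
\item[(ii)] for $\psi=-B\xi$, the vector $P(\psi\circ\psi)$ is not a multiple of $\phi=P\psi$.
\end{enumerate}
These are Zariski open conditions, so it suffices to satisfy them at one point.

Take $y$ with support $S'$. Then $M$ is invertible. On $S'$, we have $\psi_j=\eta_j/y_j$ modulo constants, where $\eta$ is the fixed sum-zero vector on $S'$ with $A\eta=\phi$. At least two of the $\eta_j$ are nonzero, so the direction of $\psi|_{S'}$ modulo constants varies with $y$. We can therefore avoid the finitely many directions for which two values of $\psi|_{S'}$ coincide or a coordinate of $\xi$ vanishes. Then $1,\psi,\psi^2$ are linearly independent on $S'$, which gives (ii).

Fix a $y$ that satisfies (i) and (ii) and for which $M$ is not symmetric.

\emph{Step 3: choice of $x$.} Put
\[
x=\big(-t\xi_1/\xi_3,\;-t\xi_2/\xi_3,\;1-t\big).
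\]
Then $D_x\phi=t(1-t)\xi/\xi_3$. So $\phi_1=\phi$ is an eigenvector of $K$, with $\mu_1=t(1-t)/\xi_3$, and $\psi_1$ is proportional to $\psi$. The determinant of $K$ is a nonzero multiple of $x_1x_2x_3$, so the other eigenvalue $\mu_2$ is a nonzero multiple of $t$. Choose $t\neq0,1$ with $\mu_2\ne\mu_1$ and $\mu_2\neq4\mu_1$.

Since $\phi_1$ takes only two values, $\phi_1\circ\phi_1$ is a multiple of $\phi_1$. Thus $\Phi^2_{11}=0$. By (ii), $\Psi^2_{11}\ne0$. For the representative of $\phi_2$ with mean zero,
\[
\phi_1\circ\phi_2=\phi_2(3)\,\phi_1-x_3\phi_2,\qquad\text{so}\qquad
\Phi^1_{12}=\phi_2(3)=\phi_1\cdot D_x\phi_2/x_3 .
\]
If this were zero, $K$ would have an eigenbasis orthogonal for the nondegenerate form $D_x$. Then $D_xK=D_xMD_x$, and hence $M$, would be symmetric. Therefore $\Phi^1_{12}\ne0$, and Eq.~\eqref{eq:ellk} gives $\ell\ne0$.
\end{proof}

\begin{lemma}\label{le:glob}
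Suppose that a game has a nonsingular $3\times3$ subgame, and that $\cA$ and $\cB$ are not proportional. Then, possibly after exchanging the players, restricting the first player to some three actions gives a game that satisfies the hypotheses of Lemma~\ref{le:rig}.
\end{lemma}

\begin{proof}
Suppose not, and let $S\times S'$ be a nonsingular $3\times3$ subgame. Then $\cB=c\cA$, with $c\neq0$, on the rows $S$ and all columns.

On these rows, the columns of $A$ are points of a plane, and $S'$ is a nondegenerate triangle. A column $j$ cannot lie on all three side lines of the triangle. It therefore forms, with two members of $S'$, a triple $S''$ such that $S\times S''$ is nonsingular. By our supposition the forms are proportional on all rows and the columns $S''$, and the constant must again be $c$. The differences of columns within the triples $S''$ span all sum-zero vectors. Hence $\cB=c\cA$, a contradiction.
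\end{proof}

\subsection{Absolutely stable games}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Sufficiency is known~\cite{Leslie,LPS}, and we recall the argument. Let $\cB=c\cA$ with $c>0$, and let $(x^*,y^*)$ be a rest point. The function $c\,\mathrm{KL}(x^*\|x)+\mathrm{KL}(y^*\|y)$ is proper on $V_X\times V_Y$. Its time derivative is
\[
-cT_X(x-x^*)\cdot(u-u^*)-T_Y(y-y^*)\cdot(v-v^*),
\]
which is negative away from $(x^*,y^*)$.

Now suppose that $r\ge2$ and that the game is not weighted zero-sum.

\emph{Case 1: at some interior point, $K$ has an eigenvalue outside $[0,\infty)$.} By Eq.~\eqref{eq:eig}, for all small rates every point of a fixed neighborhood $U$ is a linearly unstable rest point for the priors~\eqref{eq:prior}. No rest point is then globally attracting. In the coordinates $(u,v)$, the map~\eqref{eq:prior} has Jacobian determinant $\det(1+K/T_XT_Y)$. This is a polynomial in $(x,y)$ that equals one at pure strategies. So the image of $U$ has nonempty interior.

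\emph{Case 2: the spectrum of $K$ always lies in $[0,\infty)$.} Since $r\ge2$, at a generic point there are at least two positive eigenvalues. The coefficient of $t^2$ in Eq.~\eqref{eq:char} is then positive, so there is a nonsingular $3\times3$ subgame. The forms are not proportional, because a negative constant would make the spectrum nonpositive.

Take the subgame provided by Lemma~\ref{le:glob}, with rows $S$ and all columns. By continuity its spectrum is also nonnegative. Lemmas~\ref{le:rig} and~\ref{le:irr} give an elliptic point $(x^*,y^*)$ of this subgame with $d=2$ and $\gamma_{11}\gamma_{22}\neq0$. By Lemma~\ref{le:bal} it has a hyperbolic balance point. Fix rates small enough for Lemma~\ref{le:orb}(b). Use Eq.~\eqref{eq:prior} to choose priors that make $(x^*,y^*)$ a rest point of the subgame.

It remains to restore the other rows. Let $1\in S$, and start each $i\notin S$ at $x_i/x_1=\pi^X_i/\pi^X_1$. Equation~\eqref{eq:dyn} gives
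\[
x_i(t)\le(\pi^X_i/\pi^X_1)\exp\big(2\max_{j,l}|A_{jl}|/T_X\big)\qquad\text{for all }t\ge0 .
\]
By choosing these priors small, we make the effect of the other rows uniformly as small as we wish. The component of $v-\ln y^*$ transverse to the span of $\psi_1,\psi_2$ obeys $\dot v_\perp=-T_Yv_\perp$ up to a forcing of this size. Started at zero, it also stays as small as we wish. Both statements persist under sufficiently small changes of the priors. For an open set of priors, Eq.~\eqref{eq:modes} therefore holds with error at most $T^2$, and Lemma~\ref{le:orb}(b) gives a nonconvergent solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hof}]
Here $K$ is invertible at interior points. If it has an eigenvalue outside $(0,\infty)$, the equilibrium is linearly unstable. We may thus restrict attention to points with positive spectrum, and assume that one exists.

As in Case 2 above, there is then a nonsingular $3\times3$ subgame, and the forms are not proportional. Lemmas~\ref{le:glob} and~\ref{le:rig} give a point with $\ell\neq0$ for a subgame, and hence for the whole game. By Lemma~\ref{le:irr}, almost every point with positive spectrum is elliptic with all $\gamma_{kk}\ne0$. Lemmas~\ref{le:bal} and~\ref{le:orb}(a) show that it is unstable.
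\end{proof}

\subsection{Typical games}

For ordinary $Q$-learning in a fixed game, we cannot move the rest point toward a face of the simplex. We therefore need hyperbolic balance points for every $d$.

\begin{lemma}\label{le:hyp}
Let $d\ge2$. In almost every $(d+1)\times(d+1)$ game, a fully mixed equilibrium at which $K$ has positive spectrum is elliptic and has a hyperbolic balance point.
\end{lemma}

\begin{proof}
Let $W$ be the linear space of matrices that satisfy Eq.~\eqref{eq:vol}. The off-diagonal entries are coordinates on $W$. Call $\gamma\in W$ \emph{good} if its diagonal has no zero entry and, for every nonempty $J$, the following hold:
\begin{itemize}
\item $\gamma_{JJ}$ is invertible;
\item the vector $I$ with $I_J=\gamma_{JJ}^{-1}\mathbf 1$ and zeros elsewhere has $(\gamma I)_k\ne1$ for $k\notin J$;
\item $\diag(I_J)\gamma_{JJ}$ has no eigenvalue $s$ such that $-s$ is also an eigenvalue.
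\end{itemize}
By Lemma~\ref{le:bal}, a good matrix has a hyperbolic balance point.

For each $J$ these conditions are Zariski open, and they can be met in $W$. If $J$ is a proper subset, pick $k_0\notin J$, put $\gamma_{ll}=1$ and $\gamma_{k_0l}=-2$ for $l\in J$, and set all other entries to zero. If $J$ is the full set, take diagonal entries $1$ and off-diagonal entries $-2/(d-1)$. Then $I=-\mathbf 1$, and the eigenvalues are $1$ and $-(d+1)/(d-1)$. So the matrices that are not good lie in a proper algebraic subset of $W$.

By Eq.~\eqref{eq:gamma}, $\gamma$ is a rational function of $x,y$, the frequencies $\omega_k$, and the bases $(\phi_k)$ and $(\psi_k)$. We show that its image contains an open subset of $W$. Label the actions $0,\dots,d$, take $x$ interior, and let $\phi_k$ be the indicator $1_k$ of action $k$. Then $\Phi^j_{kl}=0$ unless $j\in\{k,l\}$, and $\Phi^l_{lk}=-x_k$ for $k\neq l$. So for $k\ne l$, the entry $\gamma_{kl}$ is a fixed nonzero multiple of $\Psi^k_{ll}$.

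Now evaluate the rational function at $y=e_0$ and $\psi_l=1_l+\sum_{k\ne l}G_{kl}1_k$, with $k,l\ge1$. Here $\Psi^k_{ll}=-G_{kl}+O(|G|^2)$. By the inverse function theorem, the off-diagonal entries of $\gamma$ fill a neighborhood of zero. It follows that $\gamma$ is good, and the frequencies are nonresonant, for almost all real values of the parameters.

For interior $x,y$, these parameters determine $\cA$ and $\cB$ through $P\psi_k=\omega_k\phi_k$ and $R\phi_k=\omega_k\psi_k$. This is a submersion onto the set of data $(x,y,\cA,\cB)$ with simple positive spectrum. Its fibers arise from relabeling and rescaling the pairs $(\phi_k,\psi_k)$. Rescaling multiplies the columns of $\gamma$ by positive numbers, so goodness is constant on fibers. The exceptional data therefore form a null set, as do the data with a multiple eigenvalue.

Finally, bonuses move the equilibrium of a nonsingular game freely. So the map from games to $(x,y,\cA,\cB)$ is a submersion, and the exceptional games form a null set too.
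\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
In almost every game there are finitely many equilibria. Each is supported on a nonsingular square subgame, and its unused actions are strictly inferior~\cite{Har}. We may also assume that the conclusion of Lemma~\ref{le:hyp} holds for every square subgame with at least three actions per player.

Consider an equilibrium with such a support. If $K$ has an eigenvalue outside $[0,\infty)$ there, then (a) and the first alternative in (b) follow from Eq.~\eqref{eq:eig} and the continuity of $K$ up to the boundary. Otherwise the equilibrium is elliptic in its subgame and has a hyperbolic balance point. The corresponding face is invariant, so Lemma~\ref{le:orb}(a) gives (a).

For small rates, the implicit function theorem gives a rest point of the subgame within $O(T)$ of the equilibrium. We center Eq.~\eqref{eq:modes} there. Choose $c>0$ such that, near the equilibrium, every unused action $i$ earns at least $3c$ less than a fixed used action $1$. Then $z_i=\ln(x_i/x_1)$ satisfies $\dot z_i\le-3c-T_Xz_i$. Since $T_X\le2T$, the inequality $z_i\le-c/T$ is preserved. The same holds for the second player. The unused actions thus contribute an error $O(e^{-c/T})\le T^2$, and Lemma~\ref{le:orb}(b) gives the second alternative in (b).

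For the last assertion, rest points approach the set of Nash equilibria as the rates tend to zero. If the second alternative holds at some equilibrium, we are done. If not, every rest point is linearly unstable, and almost every trajectory fails to converge.
\end{proof}

\section{Examples}\label{sec:ex}

We first show that the linearization cannot detect Theorem~\ref{th:main}. In an $n\times n$ game, let $\hat A$ and $\hat B$ be the matrices of $\cA$ and $\cB$ in the basis $e_{k+1}-e_k$. Suppose that both are strictly totally positive, meaning that all their minors are positive. This defines a nonempty open set of games.

In the corresponding coordinates, $D_x$ has entries $F_{\min(k,l)}(1-F_{\max(k,l)})$, where $F_k=x_1+\dots+x_k$. This is a nonsingular Green's matrix, and it is totally nonnegative~\cite{GK}. By the Cauchy--Binet formula, $K$ is strictly totally positive. The Gantmacher--Krein theorem then says that its eigenvalues are positive and distinct~\cite{GK}. By Eq.~\eqref{eq:eig} and the degree argument of Proposition~\ref{pr:uniq}, the rest point is unique and linearly stable for all positive rates and all priors. Yet for $n\ge3$, Theorem~\ref{th:main} gives nonconvergent trajectories for some rates and priors, unless $\hat A$ and $\hat B$ are proportional.

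For an explicit case, let $f=(-1,0,1)^\top$ and $g=(1,-2,1)^\top$, and put
\[
A=20ff^\top+gg^\top=\begin{pmatrix}21&-2&-19\\-2&4&-2\\-19&-2&21\end{pmatrix},\qquad
B=-10ff^\top-gg^\top=\begin{pmatrix}-11&2&9\\2&-4&2\\9&2&-11\end{pmatrix}.
\]
This is a sum of two weighted zero-sum games with different weights. It belongs to the class above, since
\[
\hat A=\begin{pmatrix}29&11\\11&29\end{pmatrix},\qquad
\hat B=\begin{pmatrix}19&1\\1&19\end{pmatrix}.
\]
For ordinary $Q$-learning, uniform play is the only rest point and is linearly stable at all positive rates.

At this point $\mu_1=800/9$ and $\mu_2=4$. The modes are $\phi_1=f$, $\psi_1=f/\sqrt2$ and $\phi_2=\psi_2=g$. From $f\circ f=g/3$ and $f\circ g=f$ we get
\[
\Phi^1_{12}=\Psi^1_{12}=1,\qquad \Phi^2_{11}=\tfrac13,\qquad \Psi^2_{11}=\tfrac16,\qquad \gamma_{11}=\tfrac{25}{2373}>0 .
\]
The balance point $(1/\gamma_{11},0)$ is hyperbolic. By Lemma~\ref{le:orb}, uniform play is unstable without exploration. At all small positive rates, some trajectory oscillates around it forever at a distance of order $\sqrt T$.

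\section{Discussion}\label{sec:disc}

In a two-action game, the contraction of area caused by exploration acts on the only oscillation mode there is. With two or more modes, Liouville's formula controls only the total volume. Unless the interactions are proportional, the modes exchange energy at almost every elliptic point of a nonsingular game, and some combination of them grows. Weak exploration can hold this growth back only at small amplitudes. As a result, the open condition of opposite signs found in Ref.~\cite{KG} becomes, for feedback rank at least two, the exact equation $\cB=c\cA$ with $c>0$.

Three questions are not settled here. First, Theorem~\ref{th:main} does not classify games of feedback rank one. Second, Theorem~\ref{th:hof} leaves a null set of equilibrium positions for each pair of interactions, so Hofbauer's conjecture is not proved in full. Third, when the rest point is linearly stable, the nonconvergent trajectories that we construct are of saddle type. We have not shown that a set of initial conditions of positive measure fails to converge in that case.

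\appendix

\section{Computation of the normal form}\label{app:nf}

We prove Lemma~\ref{le:nf}, beginning with $T_X=T_Y=0$. For $z_k=v_k+iu_k$, Eq.~\eqref{eq:modes} reads
\[
\dot z_k=i\omega_k\Big(z_k+\tfrac12\Psi^k(v,v)+\tfrac i2\Phi^k(u,u)+C_k(v)+iC'_k(u)\Big)+O(|z|^4),
\]
where $C_k$ and $C_k'$ are real cubic forms. By nonresonance, a polynomial change $z=w+O(|w|^2)$ removes all quadratic terms, and all cubic terms except $w_k|w_l|^2$ (see, e.g., Ref.~\cite{Kuz}).

Let $u^{(1)},v^{(1)}$ and $u^{(2)},v^{(2)}$ be the linear and quadratic parts of $u,v$ as functions of $w$. Then $\gamma_{kl}+i\beta_{kl}$ is the coefficient of $w_k|w_l|^2$ in
\begin{equation}\label{eq:cub}
i\omega_k\Big(\Psi^k(v^{(1)},v^{(2)})+i\Phi^k(u^{(1)},u^{(2)})+C_k(v^{(1)})+iC_k'(u^{(1)})\Big).
\end{equation}
Write $w^+=w$ and $w^-=\bar w$, so that $v^{(1)}=(w^++w^-)/2$ and $u^{(1)}=(w^+-w^-)/2i$. The last two terms of Eq.~\eqref{eq:cub} contribute only imaginary coefficients.

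The quadratic part is the forced response of the linear system. Suppose that a quadratic monomial of frequency $\Omega$ has coefficient $F$ in $\frac12\Psi^j(v^{(1)},v^{(1)})$ and coefficient $G$ in $\frac12\Phi^j(u^{(1)},u^{(1)})$. Its coefficients $U_j,V_j$ in $u_j^{(2)},v_j^{(2)}$ solve $i\Omega U_j=\omega_j(V_j+F)$ and $i\Omega V_j=-\omega_j(U_j+G)$. Thus
\[
U_j=\frac{i\Omega\omega_jF-\mu_jG}{\mu_j-\Omega^2},\qquad
V_j=\frac{-i\Omega\omega_jG-\mu_jF}{\mu_j-\Omega^2}.
\]

For the monomial $|w_l|^2$ we have $\Omega=0$. Then $U_j$ and $V_j$ are real, and the contribution to Eq.~\eqref{eq:cub} is imaginary.

For the monomial $w_kw_l^\epsilon$, with $k\ne l$ and $\epsilon=\pm$, we have
\[
\Omega=\omega_k+\epsilon\omega_l,\qquad F=\Psi^j_{kl}/4,\qquad G=-\epsilon\,\Phi^j_{kl}/4 .
\]
It is paired with the linear factor $w_l^{-\epsilon}$ and contributes $\frac i2\omega_k\sum_j(\Psi^k_{lj}V_j-\epsilon\Phi^k_{lj}U_j)$. The real part of this is
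\[
\sum_j\frac{\omega_k\omega_j}{8}\,\frac{\epsilon\Omega}{\mu_j-\Omega^2}\,
\big(\Phi^k_{lj}\Psi^j_{lk}-\Psi^k_{lj}\Phi^j_{lk}\big).
\]
For $k=l$, the coefficients $F$ and $G$ of $w_k^2$ are half as large, and the term with $\epsilon=-$ vanishes. Equation~\eqref{eq:gamma} now follows from
\[
\sum_{\epsilon=\pm}\frac{\epsilon(\omega_k+\epsilon\omega_l)}{\mu_j-(\omega_k+\epsilon\omega_l)^2}
=\frac{2\omega_l(\mu_k+\mu_j-\mu_l)}{H_{klj}} .
\]

Exploration adds $-Tz_k-T'\bar z_k$ to $\dot z_k$, where $T'=(T_Y-T_X)/2$ and $|T'|\le T$. In the coordinates $w$, this term is $-Tw_k-T'\bar w_k+O(T|w|^2)$. Replacing $w_k$ by $w_k+iT'\bar w_k/(2\omega_k)$ removes the term in $\bar w_k$. The remaining errors are $O(|w|^4+T|w|^2+T^2|w|)=O(|w|^4+T^2)$. This proves Eq.~\eqref{eq:nf}.

\section{Construction of escaping and nonconvergent trajectories}\label{app:orb}

We use the following form of Wa\.zewski's principle~\cite{Waz}. Let $h=(h_+,h_-)$ be a smooth map from phase space to a product of Euclidean spaces. Take a continuous family of initial points, parametrized by the ball $|h_+|\le\varepsilon$, with $h_-=0$. Suppose that along their trajectories, while both $|h_\pm|\le\varepsilon$,
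\begin{equation}\label{eq:block}
\frac{d}{dt}|h_+|^2>0\ \text{ when }|h_+|=\varepsilon,\qquad
\frac{d}{dt}|h_-|^2<0\ \text{ when }|h_-|=\varepsilon .
\end{equation}
Then one of the trajectories satisfies $|h_\pm|\le\varepsilon$ forever. Otherwise, the value of $h_+$ at the first exit would be a continuous retraction of the ball onto its boundary.

\begin{proof}[Proof of Lemma~\ref{le:orb}(b)]
Let $I^*$ be the hyperbolic balance point, with support $J$. Put $\zeta=w/\sqrt T$, $I_k=|\zeta_k|^2$ and $\tau=2Tt$. For bounded $\zeta$, Eq.~\eqref{eq:nf} gives Eq.~\eqref{eq:amp} with an error $O(\sqrt T)$. Both extensions stated in the lemma only add errors of this order.

Let $h$ consist of the real numbers $I_k-I_k^*$ for $k\in J$ and the complex numbers $\zeta_k$ for $k\notin J$. Split the first group into the unstable and stable subspaces of $\diag(I^*_J)\gamma_{JJ}$, with adapted Euclidean norms. Split the second group by the sign of $(\gamma I^*)_k-1$. For some constants $c,C>0$ and small $h$,
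\[
\pm\frac{d}{d\tau}|h_\pm|^2\ge c|h_\pm|^2-C|h|^3-C\sqrt T .
\]
Fix a small $\varepsilon$. Then Eq.~\eqref{eq:block} holds for all small $T$.

Choose the initial family with fixed phases of $w_k$, $k\in J$, and with the prescribed value of any additional coordinates. We obtain a trajectory with $|h_\pm|\le\varepsilon$ for all $t\ge0$, so $|w|=O(\sqrt T)$. For $k\in J$, the modulus $|w_k|$ is bounded below, and the argument of $w_k$ increases at rate $\omega_k+O(T)$. The trajectory therefore does not converge.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:orb}(a)]
Now $T=0$. Let $I^*$ be a balance point with support $J$, and put $\lambda=1/\sum_kI^*_k$ and $p^*=\lambda I^*$. Introduce $\rho=|w|$, $\zeta=w/\rho$, $p_k=|\zeta_k|^2$ and $d\tau=2\rho^2dt$. Equation~\eqref{eq:nf} gives
\[
\frac{d\ln\rho}{d\tau}=\tfrac12\,p\cdot\gamma p+O(\rho),\qquad
\frac{dp_k}{d\tau}=p_k\big((\gamma p)_k-p\cdot\gamma p\big)+O(\rho|\zeta_k|).
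\]
The point $p^*$ is a rest point of the leading part of the second equation, and $p^*\cdot\gamma p^*=\lambda>0$.

For $\theta\in(0,1)$, let $h$ consist of $(p_k-p_k^*)/\rho^\theta$ for all but one $k\in J$, and of $\zeta_k/\rho^\theta$ for $k\notin J$. Let $L$ be the linearization at $p^*$ within the face $J$. For bounded $h$, up to errors $O(\rho^\theta+\rho^{1-\theta})$, the two groups obey
\[
\frac{dh_J}{d\tau}=\Big(L-\frac{\theta\lambda}{2}\Big)h_J,\qquad
\frac{d|h_k|^2}{d\tau}=\big((\gamma p^*)_k-\lambda-\theta\lambda\big)|h_k|^2\quad(k\notin J).
\]
For all but finitely many $\theta$, none of these growth rates has zero real part. Fix such a $\theta$, and split $h$ into its expanding and contracting parts for the \emph{reversed} flow.

If $\rho_0$ is small, Eq.~\eqref{eq:block} holds for the reversed flow with $\varepsilon=1$ throughout $0<\rho\le\rho_0$. In the same region $\dot\rho\ge\lambda\rho^3/2$ in the original time, so $\rho$ decreases under the reversed flow. Take the initial family on the sphere $\rho=\rho_0$. We obtain a nonzero solution that tends to the origin as $t\to-\infty$. Hence the origin is not Lyapunov stable.
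\end{proof}

\end{document}
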